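# Planckian growth of observational entropy from its minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast observational entropy with a canonical prior increases in an isolated, finite-dimensional quantum system, when the measurement is one that minimizes it at time zero. We prove that the increase after time $t$ is at most $2\log\cosh(\pi t/\hbar\beta)\le 2\pi|t|/\hbar\beta$, whatever the Hamiltonian, state and dimension. We then consider sequences of systems from which the elapsed time can be read with vanishing error. These include homogeneous product states under any finite-range translation-invariant interaction, unless the infinite-volume state recurs exactly. For every such sequence the increase converges, at each fixed $u=\pi t/\hbar\beta$, to the same curve $2(u\coth u-1)$. The constant $2\pi$ is therefore sharp. For measurements that are only asymptotically optimal the curve remains a lower bound in the limit, but the upper bound can fail.

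## I. Introduction

The simplest microscopic second law says that an entropy which starts at its minimum cannot go down. For traditional observational entropy (OE) this is a standard argument: if the OE initially equals the conserved von Neumann entropy, it is never smaller afterwards [2,3]. The argument does not say how much entropy is produced, or how quickly.

Schindler, Strasberg, Galke, Winter and Jabbour [1] generalized OE to include a prior $\tau$ describing the constraints on the system:
$$S_M^\tau(\rho)=S(\tau)-D_M(\rho\|\tau).\tag{1}$$
For a state obeying the constraint they showed $S_M^\tau(\rho)\ge S(\rho)$, with equality possible only if $\rho$ commutes with $\tau$. With the canonical prior $\tau=e^{-\beta H}/Z$, such a state is stationary, so the standard hypothesis leaves nothing to evolve. A hypothesis that does allow evolution is that $M$ minimizes (1) for the initial state.

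We ask how the entropy leaves this minimum. The answer is governed by the temperature of the prior. The mean rate of increase never exceeds $2\pi/\hbar\beta$, and in a broad class of large systems the entropy follows one explicit, strictly increasing curve. No chaos, randomness or time average is assumed.

Most earlier increase theorems for OE concern time averages or random evolutions [1,3,4]. Kobashi [5] gives a finite-time lower bound for traditional OE through a distance between coarse-grained states. That distance must be computed from the dynamics, and the bound cannot exceed two nats. The upper bounds on entropy rates in [6,7] involve the dynamical scales of the particular system. Bounds set by $\hbar\beta$ are known for Lyapunov exponents [8], for thermalization by an external machine [9,10], and for the onset of hydrodynamics [11]. Hollands [12] bounds the growth of a measured relative entropy by $e^{2\pi s}$ in half-sided modular inclusions. These results concern other quantities, and we know of no earlier form of either theorem below.

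Our tools are the variational formula for measured relative entropy [13] and the interpolation method of Hirschman [14], as used for recovery maps in [15,16]. The idea that thermal bounds come from smoothing over a time $\hbar\beta$ appears in [17].

Section II sets up the problem and Sec. III states the two second laws. Section IV lists the properties of optimal measurements behind them. Examples follow in Sec. V and conclusions in Sec. VI. Appendix A reviews the analytic tools, and App. B contains the proofs.

*Notation and conventions.* Systems are finite dimensional, measurements are POVMs with finitely many outcomes, logarithms are natural, and $0<\beta<\infty$. **From here on, time is measured in units of $\hbar\beta$.** Thus
$$X=-\log\tau,\qquad U_t=e^{-itX},\qquad \rho_t=U_t\rho U_t^\dagger .$$
The outcome distribution of $M$ on $\sigma$ is $p[\sigma]$. We put $p(t)=p[\rho_t]$ and $q=p[\tau]$, so that $D_M(\rho_t\|\tau)=D(p(t)\|q)$. Besides the operator, trace and Hilbert–Schmidt norms $\|\cdot\|,\|\cdot\|_1,\|\cdot\|_2$, we use $\|Y\|_\sigma^2=\operatorname{Tr}Y\sigma Y^\dagger$. Unmarked integrals are over $\mathbb R$. Convergence in measure refers to Lebesgue measure on bounded sets. We never need $\rho$ to obey the constraint associated with $\tau$.

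## II. Minimal entropy

Let $D_{\mathbb M}=\max_M D_M$. The smallest entropy any observer can assign to $\rho$ is $S(\tau)-D_{\mathbb M}(\rho\|\tau)$. We call $M$ *optimal* for $\rho$ if it attains this value. Every state has an optimal measurement, which can be taken projective [13].

Since $\tau$ is stationary, the minimal entropy is conserved. The excess over it is
$$\Sigma_M(t)=D_{\mathbb M}(\rho\|\tau)-D_M(\rho_t\|\tau)\ \ge 0.\tag{2}$$
For optimal $M$, the excess is exactly the entropy production $S_M^\tau(\rho_t)-S_M^\tau(\rho)$.

## III. Second laws

### 1. A speed limit

**Theorem 1** (Proof 3). *For any Hamiltonian, any state $\rho$, and any measurement $M$ optimal for $\rho$,*
$$0\le S_M^\tau(\rho_t)-S_M^\tau(\rho)\le 2\log\cosh\pi t\le 2\pi|t|\qquad\text{for all }t.\tag{3}$$

The bound involves neither the dimension nor the energy fluctuations. It holds even if $\rho$ becomes orthogonal to itself in a time much shorter than $\hbar\beta$.

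### 2. Systems that keep time

We say that a sequence of systems $(H^{(n)},\beta^{(n)},\rho^{(n)})$ *keeps time* if there are POVMs $C^{(n)}$ with real outcomes such that, for every $t\in\mathbb R$, the outcome of $C^{(n)}$ on $\rho^{(n)}_t$ converges to $t$ in probability. The states may be pure or mixed. The clock $C^{(n)}$ need not be related to the measurement that defines the entropy.

Define
$$\Theta(t)=2\pi t\coth\pi t-2 .\tag{4}$$

**Theorem 2** (Proof 8). *Suppose the sequence keeps time, and fix $t$.*

*(a) If each $M^{(n)}$ is optimal for $\rho^{(n)}$, then $\Sigma_{M^{(n)}}(t)\to\Theta(t)$.*

*(b) If only $\Sigma_{M^{(n)}}(0)\to0$, then $\liminf_n\Sigma_{M^{(n)}}(t)\ge\Theta(t)$.*

The function $\Theta$ is even, convex, and strictly increasing for $t>0$. It starts as $2\pi^2t^2/3$ and approaches $2\pi|t|-2$. Hence the constant $2\pi$ in (3) cannot be lowered. Moreover $2\log\cosh\pi t-\Theta(t)$ increases with $|t|$ from $0$ to $2-2\log 2$. No bound valid for all systems can therefore improve on (3) by $0.62$ nats at any time.

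### 3. Physical remarks

The limit $n\to\infty$ is taken at fixed $t$, so Theorem 2 is compatible with recurrences in finite systems. Some hypothesis on the motion is needed, since a periodic state has periodic entropy.

The entropy produced in (3) is not extensive. A measurement that shows extensive production in a fixed time therefore cannot have been optimal initially, once the system is large. The theorems describe the best-informed observer, and do not limit ordinary heat exchange.

## IV. Mathematical properties

Let $\mathcal H$ be the span of the supports of all the $\rho_t$. Compressing $\tau$ and $M$ to $\mathcal H$ never increases $\Sigma_M(t)$, and leaves it unchanged if $M$ is optimal (Proof 1). It thus suffices to prove both theorems on $\mathcal H$. We work there from now on, without renormalizing $\tau$.

The probability density
$$b(s)=\frac{\pi}{2\cosh^2\pi s}$$
appears throughout. Up to scale, it is the density in the recovery bound of [1].

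### 1. Optimal measurements

(i) Let $M$ be optimal, discard its zero effects, and put $w_x=p_x(0)/q_x$ and $\omega=\sum_xw_xM_x$. Then $\omega>0$, $\operatorname{Tr}\tau\omega=1$, $M_x\omega=w_xM_x$, and (Proof 1)
$$\tau=\int b(s)\,\omega^{-1/2-is}\rho\,\omega^{-1/2+is}\,ds.\tag{5}$$
Equivalently, $\int b(s)\|Y\omega^{-1/2-is}\|_\rho^2\,ds=\|Y\|_\tau^2$ for every $Y$. Set $K=\log\omega$ and $\varphi(t)=\operatorname{Tr}\rho_tK$. Then $\varphi(0)=D_{\mathbb M}(\rho\|\tau)$ and
$$\Sigma_M(t)=\varphi(0)-\varphi(t)-D\big(p(t)\|p(0)\big).\tag{6}$$

(ii) The observable $K$ nearly commutes with the energy, in every dimension (Proof 2):
$$\|[K,X]\|\le2\pi,\qquad \|[K,[K,X]]\|\le12\pi^2.\tag{7}$$

### 2. Stability

(iii) Let $V$ be an isometry from $\mathcal H$ into a finite-dimensional space. Let $\Lambda\ge0$ act on that space, with $\operatorname{Tr}\tau V^\dagger\Lambda V=1$ and with support containing that of $V\rho V^\dagger$. Take $\Lambda^{is}$ to be the identity on $\ker\Lambda$. Then $\epsilon=D_{\mathbb M}(\rho\|\tau)-\operatorname{Tr}V\rho V^\dagger\log\Lambda$ satisfies (Proof 4)
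$$\epsilon=\int\frac{\pi\,\|\Lambda^{-is}V-V\omega^{-is}\|_\rho^2}{2\sinh^2\pi s}\,ds+\int b(s)\,\|\Lambda^{-is}V-\Lambda^{1/2}V\omega^{-1/2-is}\|_\rho^2\,ds\tag{8}$$
and
$$\epsilon\ge D(b\|m),\qquad m(s)=b(s)\,\|\Lambda^{1/2}V\omega^{-1/2-is}\|_\rho^2 .\tag{9}$$
By (5), $m$ is a probability density.

### 3. The limit of large systems

(iv) Suppose the sequence keeps time. We suppress the index $n$. Acting on the state, the flows generated by $X$ and $K$ asymptotically commute up to a universal phase. Precisely, put
$$f_t(z)=\operatorname{Tr}\rho\,U_t^\dagger\omega^zU_t\,\omega^{-z},\qquad c_t(z)=\exp\Big(-i\int_0^{-iz}[\Theta(r+t)-\Theta(r)]\,dr\Big).$$
Then for all real $s,t$ (Proofs 5–7)
$$f_t(is)\to c_t(is),\qquad \varphi(0)-\varphi(t)\to\Theta(t).\tag{10}$$
Since $\varphi(0)-\varphi(t)\le|t|\,\|[K,X]\|$, it follows that $\|[K,X]\|\to2\pi$.

## V. Physical examples

### 1. Lattice quenches

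**Proposition 3** (Proof 9). *Fix $\beta$, a single-site state $\varrho$, and a finite-range translation-invariant interaction between finite-dimensional spins on $\mathbb Z^d$. Suppose that the infinite-volume evolution of the product state $\bigotimes\varrho$ never returns exactly to it. Then the states $\varrho^{\otimes n^d}$ on tori of side $n$ keep time.*

Integrable systems are included. Take $H=\sum_j(\sigma^z_j\sigma^z_{j+1}+h\sigma^z_j)$ with $h$ irrational, and any $\varrho$ that does not commute with $\sigma^z$. Then
$$\langle\sigma^+\rangle_t=\langle\sigma^+\rangle_0\,e^{2ih\beta t}\big(\cos2\beta t+i\langle\sigma^z\rangle\sin2\beta t\big)^2 .$$
A return requires $\sin2\beta t=0$ and $e^{2ih\beta t}=1$, hence $t=0$. This chain therefore has the same limiting entropy curve as any chaotic system that keeps time.

### 2. Nearly optimal measurements

Theorem 1 does not extend to all nearly optimal measurements. In dimension $d$, take $\beta H=\operatorname{diag}(a,-a,0,\dots,0)$. Let $\psi$ project onto the equal superposition of the first two levels, and let $M=(\psi,\mathbb 1-\psi)$. Then
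$$\Sigma_M(0)\le D(\psi\|\tau)-D_M(\psi\|\tau)=\log\cosh a,$$
which is small for small $a$. But the first outcome has probability $\cos^2at$, so $\Sigma_M(t)=\sin^2(at)\log d+O(1)$ as $d\to\infty$.

## VI. Conclusions

With a canonical prior, the assumption that entropy starts at its minimum has quantitative consequences. It limits the mean rate of entropy production to $2\pi/\hbar\beta$, the constant of the chaos bound [8]. For systems that keep time it also forces the entropy to increase, and determines the limiting curve.

We have not determined whether $\Theta(t)$ itself bounds the entropy production of optimal measurements in every finite system. The rate of convergence in Theorem 2 is also open.

## Appendix A: Analytic tools

For a state $\rho$ and any $\tau>0$, the variational formula of Petz and of Berta, Fawzi and Tomamichel [13] reads
$$D_{\mathbb M}(\rho\|\tau)=\sup_{\omega>0}\,\big[\operatorname{Tr}\rho\log\omega+1-\operatorname{Tr}\tau\omega\big].\tag{A1}$$
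In particular $D_{\mathbb M}$ is convex in $\rho$. We also use the Powers–Størmer inequality $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$ [18].

The density $b$ has Fourier transform $(k/2)/\sinh(k/2)$. The derivative of the logarithm at $A>0$ in direction $Y$ can therefore be written in two ways [15]:
$$\int_0^\infty(A+r)^{-1}Y(A+r)^{-1}dr=\int b(s)A^{-1/2-is}YA^{-1/2+is}ds.\tag{A2}$$
Direct differentiation gives $b'=-2\pi\tanh(\pi s)\,b$ and $|b''|\le4\pi^2b$. Also,
$$\Theta(t)=D\big(b\,\|\,b(\cdot+t)\big)=(b*\log b)(0)-(b*\log b)(t).\tag{A3}$$
Indeed, the $t$-derivative of the right side is $2\pi\int b(s)\tanh\pi(s+t)\,ds$, which the substitution $y=\tanh\pi s$ evaluates to $\Theta'(t)$.

A bounded harmonic function $u$ on the closed strip $0\le\operatorname{Re}z\le\frac12$ obeys the Poisson formula
$$u(x+iy)=\int\mu_x^-(s-y)\,u(is)\,ds+\int\mu_x^+(s-y)\,u(\tfrac12+is)\,ds,\tag{A4}$$
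where $\mu^\pm_x(s)=\sin2\pi x/(\cosh2\pi s\pm\cos2\pi x)$. For $u=\log|f|$ with $f$ bounded and holomorphic, (A4) holds with "$\le$" [14]. For $0<x\le\frac14$ the kernels satisfy
$$xb\le\mu_x^+\le\mu_x^-\le\frac{\pi x}{\sinh^2\pi s},\qquad|\mu_x^+-2xb|\le Cx^2b,\tag{A5}$$
and $\mu_x^-/x\to\pi/\sinh^2\pi s$ as $x\to0$.

## Appendix B: Proofs

**Proof 1 [of the reduction and property (i)].** The subspace $\mathcal H$ is invariant under $\tau$. Compression to it preserves every $p_x(t)$ and does not increase $q_x$. Conversely, any POVM on $\mathcal H$ extends by adding the complementary projector. So $D_{\mathbb M}$ is unchanged and $\Sigma_M(t)$ does not increase. If $M$ is optimal, $q_x$ must be unchanged whenever $p_x(0)>0$. We show below that all other effects compress to zero, so that $\Sigma_M(t)$ is unchanged.

Now work on $\mathcal H$. Clearly $\operatorname{Tr}\tau\omega=1$. If $\omega v=0$, then $M_xv=0$ whenever $p_x(0)>0$, while $\rho M_x=0$ otherwise. Hence $\rho v=0$, and the support projector $P$ of $\omega$ satisfies $P\rho=\rho$.

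Put $J_r=(\omega+r)^{-1}$. From $(\omega-w_x)J_r=\mathbb 1-(w_x+r)J_r$ we get
$$\sum_x\frac{J_r(\omega-w_x)M_x(\omega-w_x)J_r}{w_x+r}=\sum_x\frac{M_x}{w_x+r}-J_r .$$
Taking the expectation and integrating,
$$\int_0^\infty\sum_x\frac{\|M_x^{1/2}(\omega-w_x)J_r\|_\rho^2}{w_x+r}\,dr=\operatorname{Tr}\rho\log\omega-D_M(\rho\|\tau).\tag{B1}$$
The right side is at most zero, by (A1) and optimality. So both sides vanish, and $\omega$ attains the supremum in (A1). Varying $\omega$ within its support gives $\int_0^\infty J_r\rho J_r\,dr=P\tau P$.

Next take $Y=(\mathbb 1-P)YP$, and insert in (A1) the operator
$$e^{\varepsilon(Y-Y^\dagger)}\big[\omega+\varepsilon^2(\mathbb 1-P)\big]e^{-\varepsilon(Y-Y^\dagger)}.$$
The rotation changes the diagonal blocks of $\rho$ only at order $\varepsilon^2$, so the logarithmic term changes by $O(\varepsilon^2\log|\varepsilon|)$. The term $\operatorname{Tr}\tau\omega$ changes by $2\varepsilon\operatorname{Re}\operatorname{Tr}\omega\tau Y+O(\varepsilon^2)$. Maximality for all $Y$ forces $P\tau(\mathbb 1-P)=0$. Thus the range of $P$ contains the support of every $\rho_t$, and $P=\mathbb 1$. Equation (5) now follows from (A2).

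Finally, (B1) gives $M_x^{1/2}(\omega-w_x)J_r\rho J_r=0$ for all $r>0$. Integrating and using $\tau>0$ yields $M_x\omega=w_xM_x$. Hence $w_x>0$ for every nonzero effect, and $K=\sum_xM_x\log w_x$. Splitting $\log(p_x(t)/q_x)=\log w_x+\log(p_x(t)/p_x(0))$ proves (6). ∎

**Proof 2 [of property (ii)].** By (5),
$$\tau(s):=\omega^{-is}\tau\omega^{is}=\int b(r-s)\,\omega^{-1/2-ir}\rho\,\omega^{-1/2+ir}dr .$$
The operators being averaged are positive. The bounds on $b'$ and $b''$ therefore show that the $j$th derivative of $\tau(s)$ at $0$ is $\tau^{1/2}Y_j\tau^{1/2}$, with $Y_j$ Hermitian and $\|Y_j\|\le(2\pi)^j$, for $j=1,2$.

Put $L_r=\tau^{1/2}(\tau+r)^{-1}$, so that $\int_0^\infty L_r^2\,dr=\mathbb 1$. Differentiating $\log\tau(s)=-\omega^{-is}X\omega^{is}$ once and using (A2),
$$i[K,X]=\int_0^\infty L_rY_1L_r\,dr=\int b(u)\,U_u^\dagger Y_1U_u\,du.\tag{B2}$$
Differentiating twice,
$$[K,[K,X]]=\int_0^\infty L_r\Big(Y_2-2Y_1\frac{\tau}{\tau+r}Y_1\Big)L_r\,dr .$$
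The norms are at most $2\pi$ and $4\pi^2+8\pi^2$. ∎

**Proof 3 [of Theorem 1].** Let $y(u)=\operatorname{Tr}\rho_uY_1$, so $|y|\le2\pi$. By (B2), $-\varphi'(t)=\int b(u-t)y(u)\,du$. By (2) and (6), $\varphi$ is maximal at $0$, so $\int by=0$.

For $t>0$ the ratio $b(u-t)/b(u)$ increases with $u$. Let $\lambda$ be its value at $u=0$. Then $b(u-t)-\lambda b(u)$ has the sign of $u$, and
$$-\varphi'(t)=\int[b(u-t)-\lambda b(u)]\,y(u)\,du\le2\pi\int\operatorname{sgn}(u)\,b(u-t)\,du=2\pi\tanh\pi t .$$
Integrate and apply (6). Negative times are symmetric. ∎

**Proof 4 [of property (iii)].** Let $f(z)=\operatorname{Tr}\rho V^\dagger\Lambda^zV\omega^{-z}$, with powers of $\Lambda$ taken on its support. This function is entire and bounded on the strip, with $f(0)=1$ and $f'(0)=-\epsilon$. Apply (A4) to $1-\operatorname{Re}f$ at the point $x$, divide by $x$, and let $x\to0$ using (A5):
$$\epsilon=\int\frac{\pi\,[1-\operatorname{Re}f(is)]}{\sinh^2\pi s}\,ds+2\int b(s)\big[1-\operatorname{Re}f(\tfrac12+is)\big]ds .$$
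Here $f(is)$ is the Hilbert–Schmidt inner product of the unit vector $\Lambda^{-is}V\sqrt\rho$ with $V\omega^{-is}\sqrt\rho$. Likewise $f(\frac12+is)$ is its inner product with $\Lambda^{1/2}V\omega^{-1/2-is}\sqrt\rho$. Since $\int m=1$, this is (8).

Apply the same limit to $\log|f|$, using $|f(is)|\le1$ and Fatou's lemma. This gives $-\epsilon\le\int b\log|f(\frac12+is)|^2\le\int b\log(m/b)$, which is (9). ∎

**Proof 5 [of a rigidity lemma].** *Let $h_n$ be entire functions, each bounded on $|\operatorname{Re}z|\le\frac12$. Suppose that $|h_n(is)|\le1$, that $h_n(0)\to1$, and that $\limsup_n\int b(s)|h_n(\pm\frac12+is)|^2ds\le1$ for both signs. Then $h_n(is)\to1$ in measure.*

By (A4) on each half of the strip, and $b(s-y)\le e^{2\pi|y|}b(s)$, the $h_n$ are uniformly bounded on $|z|\le\frac14$. Cauchy's estimate then gives, for $u_n=1-\operatorname{Re}h_n$ and $0<x\le\frac18$,
$$u_n(x)+u_n(-x)\le2u_n(0)+Cx^2 .$$
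On the other hand, $u_n(is)\ge0$ and $\int b(s)u_n(\pm\frac12+is)\,ds\ge-o(1)$. So (A4) and (A5) give
$$u_n(\pm x)\ge x\int b(s)u_n(is)\,ds-Cx^2-o(1).$$
Hence $\limsup_n\int b(s)u_n(is)\,ds\le C'x$. Now let $x\to0$. ∎

**Proof 6 [of a comparison lemma].** We construct an explicit approximate solution of (5).

*Suppose the sequence keeps time. Then there are numbers $\delta=\delta_n\to0$, probability densities $\nu$ supported in $[-\delta,\delta]$, and Hilbert spaces $\hat{\mathcal H}\supset\mathcal H$ carrying a state $\hat\rho$, a positive injective operator $\hat\omega$, and a unitary group $\hat U_t$, with the following properties. The subspace $\mathcal H$ is invariant under $\hat U_t$, and $\|\hat U_t-U_t\|\le\delta|t|$ on it. For $v\in\mathcal H$, the map $z\mapsto\hat\omega^zv$ is entire and bounded on vertical strips. With $\rho'=\int\nu(u)\rho_u\,du$, and for all $s,t$:*

*(a) $\operatorname{Tr}\tau\hat\omega\le e^\delta$, and $\int b(s)\hat\omega^{-1/2-is}\hat\rho\,\hat\omega^{-1/2+is}ds\le e^{3\delta}\tau$ as quadratic forms on $\mathcal H$.*

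*(b) $\|\hat\rho-\rho'\|_1\to0$ and $\|\hat\omega^{-it}\hat\rho\,\hat\omega^{it}-\hat U_t\hat\rho\,\hat U_t^\dagger\|_1\to0$.*

*(c) $\operatorname{Tr}\hat\rho\,\hat U_t^\dagger\hat\omega^{is}\hat U_t\hat\omega^{-is}\to c_t(is)$.*

Until the last step, $\delta$ and a smooth $\nu$ are fixed while $n\to\infty$. All errors below are uniform for bounded $s,t$.

*Step 1: neighboring energy shells are alike.* Let $P_k$ be the spectral projector of $X$ on $[\theta+k\delta,\theta+(k+1)\delta)$. The clock gives a contraction $B=\sum_ye^{i\delta y}C_y$ with $\operatorname{Tr}\rho_tB\to e^{i\delta t}$.

Choose $\theta$ uniformly in $[0,\delta)$. An eigenvalue $x$ lies one shell above an eigenvalue $x'$ with probability $(1-|x-x'-\delta|/\delta)_+$. This is the Fourier transform of the Fejér probability density at $x-x'-\delta$, so
$$\mathbb E_\theta\sum_k\operatorname{Tr}\rho P_{k+1}BP_k=\int\frac{1-\cos\delta t}{\pi\delta t^2}\,e^{-i\delta t}\operatorname{Tr}\rho_tB\,dt\to1 .$$
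Fix $\theta$ so that the sum has real part at least $1-\kappa$, where $0<\kappa\to0$. Dilating $B$ to an isometry $\tilde B$ gives $\sum_k\|\tilde BP_k\sqrt\rho-P_{k+1}\sqrt\rho\|_2^2\le2\kappa$. By Cauchy–Schwarz, the operators $\zeta_k=\sqrt\rho P_k\sqrt\rho$ satisfy
$$\sum_k\|\zeta_{k+1}-\zeta_k\|_1\le2\sqrt{2\kappa}.\tag{B3}$$

*Step 2: an exact clock variable.* Write $P_k\sqrt\rho=W_k\sqrt{\zeta_k}$ with $W_k$ unitary. Embed $\mathcal H$ in $\hat{\mathcal H}=\ell^2(\mathbb Z)\otimes\mathcal H$ by the isometry $\sum_k|k\rangle\otimes W_k^\dagger P_k$. Then $\rho$ has blocks $\sqrt{\zeta_k}\sqrt{\zeta_l}$.

Let $\hat X|k\rangle=(\theta+k\delta)|k\rangle$, $\hat\tau=e^{-\hat X}$ and $\hat U_t=e^{-it\hat X}$. On $\mathcal H$, the operator $\hat X$ is $X$ rounded down, so $\tau\le\hat\tau\le e^\delta\tau$ there.

Write the shift $R|k\rangle=|k+1\rangle$ as $R=e^{i\delta Q}$, with $Q$ defined modulo $L=2\pi/\delta$. For a periodic function $g$ we have $\hat U_t^\dagger g(Q)\hat U_t=g(Q+t)$. In any block-diagonal state, the expectation of $g(Q)$ is the mean $\bar g$ over a period.

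Set $\zeta=\bigoplus_k\zeta_k$ and $\tilde\nu=L\sum_j\nu(\cdot+jL)$. Comparing blocks gives
$$\int\nu(u)\hat U_u\rho\,\hat U_u^\dagger\,du=\zeta^{1/2}\tilde\nu(Q)\zeta^{1/2}.\tag{B4}$$
This state is within $2\delta^2$ of $\rho'$ in trace norm.

*Step 3: smoothing.* Let $a=\kappa^{1/4}$, and let $\lambda_j\propto e^{-a|j|}$ be a probability distribution on $\mathbb Z$. For large $n$, define the block-diagonal state
$$\xi=\sum_j\lambda_jR^j\Big[(1-a)\zeta+a\,|0\rangle\langle0|\otimes\frac{\mathbb 1}{\dim\mathcal H}\Big]R^{-j}.$$
By (B3) and $\sum_j\lambda_j|j|\le1/a$, we have $\|\xi-\zeta\|_1=O(a)$. Also $e^{-a}\xi\le R\xi R^\dagger\le e^a\xi$. Operator monotonicity of the logarithm gives $\|\log\xi_{k+1}-\log\xi_k\|\le a$, and Powers–Størmer gives $\|[R,\xi^{1/2}]\|_2^2\le e^a-1$. Expanding a smooth periodic $g$ in its Fourier series,
$$\|[g(Q),\xi^{is}]\|\le C_ga|s|,\qquad\|[g(Q),\xi^{1/2}]\|_2\to0.\tag{B5}$$
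Consequently the state $\sigma=\xi^{1/2}\tilde\nu(Q)\xi^{1/2}$ commutes with $g(Q)$ and with $\xi^{is}$ up to errors vanishing in trace norm. Its distance from (B4) also vanishes, by Powers–Størmer.

*Step 4: the approximate solution.* Choose a real trigonometric polynomial $\ell$ of period $L$ with $|\ell-\log(b*\tilde\nu)|\le\delta$. Let $A$ be a real trigonometric polynomial with $A'=\bar\ell-b*\ell$. The Fourier transform of $b$ shows, mode by mode, that $-2\operatorname{Im}A(u+\frac i2)=\ell(u)-\bar\ell$.

Put $G=e^{iA(Q)}$ and $G_+=e^{iA(Q+i/2)}$. Since $\hat\tau^{1/2}R=e^{-\delta/2}R\hat\tau^{1/2}$,
$$\hat\tau^{1/2}G=G_+\hat\tau^{1/2},\qquad G_+^\dagger G_+=e^{\ell(Q)-\bar\ell}.\tag{B6}$$
Define
$$\hat\omega=e^{\bar\ell}\,G\,\hat\tau^{-1}\xi\,G^\dagger,\qquad\hat\rho=G\sigma G^\dagger .$$
Vectors in $\mathcal H$ have finite support in $k$. The Fourier coefficients of $G$ decay faster than any exponential, and the blocks of $\xi^{\pm1}$ and $\hat\tau^{\pm1}$ grow at most exponentially. This gives the analyticity claim and justifies the manipulations below.

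By (B6), $\operatorname{Tr}\tau\hat\omega\le\operatorname{Tr}\hat\tau^{1/2}\hat\omega\hat\tau^{1/2}=\operatorname{Tr}\xi e^{\ell(Q)}\le e^\delta$. The integral in (a) equals
$$e^{-\bar\ell}\,G\hat\tau^{1/2}\Big[\int b(s)\,\xi^{-is}\tilde\nu(Q-s)\xi^{is}ds\Big]\hat\tau^{1/2}G^\dagger .$$
By (B5) the bracket is $(b*\tilde\nu)(Q)+O(a)$ in operator norm, hence at most $e^{2\delta}e^{\ell(Q)}$ for large $n$. By (B6) the whole expression is then at most $e^{2\delta}\hat\tau$. This proves (a).

*Step 5: its flow.* By (B5), in operator norm,
$$\hat\omega^{-is}=\hat U_s\,\xi^{-is}g_s(Q)+o(1),\qquad g_s(u)=\exp\Big(-i\int_0^s(b*\ell)(u+r)\,dr\Big).$$
Together with Step 3, this gives $\|\hat\rho-\sigma\|_1\to0$, the second limit in (b), and $\|\hat\rho-\rho'\|_1\le2\delta^2+o(1)$. It also shows that the trace in (c) tends to
$$\int\nu(u)\,\overline{g_s(u+t)}\,g_s(u)\,du.\tag{B7}$$
As $\delta\to0$, $(b*\tilde\nu)/L\to b$ pointwise, and the logarithms of these functions are all $2\pi$-Lipschitz. Hence $b*\ell-\log L\to b*\log b$ locally uniformly. By (A3), expression (B7) tends to $c_t(is)$. Letting $\delta_n\to0$ sufficiently slowly completes the proof. ∎

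**Proof 7 [of property (iv)].** Take the objects of Proof 6. The supports of the time translates of $\rho'$ span $\mathcal H$, so property (i) provides an operator $\omega'>0$ for $\rho'$. We compare $\omega$ with $\omega'$, and then $\omega'$ with $\hat\omega$.

By convexity and (7),
$$D_{\mathbb M}(\rho'\|\tau)-\operatorname{Tr}\rho'K\le\varphi(0)-\int\nu\varphi\le2\pi\delta .$$
Identity (8) for $\rho'$, with $V=\mathbb 1$ and $\Lambda=\omega$, shows that $\|\omega^{-is}-\omega'^{-is}\|_{\rho'}\to0$ in measure.

Next consider $h(z)=\operatorname{Tr}\big[\sqrt{\hat\rho}\,\hat\omega^z\omega'^{-z}\sqrt{\rho'}\big]$. We have $|h(is)|\le1$, and $h(0)\to1$ by (b). Cauchy–Schwarz, equation (5) for $\rho'$, and (a) give
$$\int b\,|h(\tfrac12+is)|^2ds\le\operatorname{Tr}\tau\hat\omega\le e^\delta,\qquad\int b\,|h(-\tfrac12+is)|^2ds\le e^{3\delta}\operatorname{Tr}\tau\omega'=e^{3\delta}.$$
By Proof 5, $h(is)\to1$ in measure. Since $\|\sqrt{\hat\rho}-\sqrt{\rho'}\|_2\to0$, this means $\|\hat\omega^{-is}-\omega'^{-is}\|_{\rho'}\to0$ in measure.

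Extend $\omega$ by the identity on $\mathcal H^\perp$, and put $E_s=\omega^{-is}-\hat\omega^{-is}$. We have shown that $\|E_s\|_{\rho'}\to0$ in measure. The identity
$$E_s\hat\omega^{-it}=E_{s+t}-\omega^{-is}E_t$$
together with (b) gives $\|E_s\hat U_t\|_{\rho'}\to0$ in measure in $(s,t)$.

Let $F=U_t^\dagger\omega^{is}U_t\omega^{-is}$. Then $\operatorname{Tr}\rho'F$ is the inner product of $\omega^{-is}U_t\sqrt{\rho'}$ with $U_t\omega^{-is}\sqrt{\rho'}$. We may replace $U_t$ by $\hat U_t$ in both vectors, and then $\omega$ by $\hat\omega$. By (b) and (c), $\operatorname{Tr}\rho'F\to c_t(is)$ in measure. Since $\|[X,F]\|\le4\pi|s|$, replacing $\rho'$ by $\rho$ costs at most $4\pi|s|\delta$. So $f_t(is)\to c_t(is)$ in measure.

It remains to strengthen the convergence. Put $\Delta=U_t^\dagger KU_t-K=\int_0^tU_u^\dagger\, i[X,K]\,U_u\,du$. By (7),
$$\|\partial_sF\|=\|\Delta\|\le2\pi|t|,\qquad\|\partial_tF\|\le2\pi|s| .$$
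The functions $f_t(is)$ are thus equicontinuous, and converge at every $(s,t)$.

Also $\|\partial_s^2F\|=\|\Delta^2+[K,\Delta]\|$. This is bounded independently of $n$, because (7) gives $\|[K,U_u^\dagger[X,K]U_u]\|\le12\pi^2+8\pi^2|u|$. Hence the first derivatives in $s$ converge too:
$$\varphi(t)-\varphi(0)=f_t'(0)\to c_t'(0)=-\Theta(t).\qquad∎$$

**Proof 8 [of Theorem 2].** For optimal measurements, (6) and (10) give $\limsup\Sigma_M(t)\le\Theta(t)$. It remains to prove (b). Pass to a subsequence on which $\Sigma_M(t)$ tends to its lower limit, which we may assume finite.

Let $\omega$ belong to any exactly optimal measurement, so that $\omega_t=U_t\omega U_t^\dagger$ plays the same role for $\rho_t$. For the given $M$, with zero effects discarded, define
$$V=\sum_x|x\rangle\otimes M_x^{1/2},\qquad\Lambda_t=\sum_x\frac{p_x(t)}{q_x}\,|x\rangle\langle x|\otimes\mathbb 1 .$$
Property (iii) applies to $(\rho_t,\omega_t,V,\Lambda_t)$ with $\epsilon=\Sigma_M(t)$, and likewise at time zero.

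*Step 1: extending (10) across the strip.* We have $2\operatorname{Im}\Theta(s-\frac i2)=-2\pi\tanh\pi s=(\log b)'(s)$. Therefore
$$|c_t(\tfrac12+is)|^2=b(s+t)/b(s).$$
Both $c_t$ and $1/c_t$ are bounded on the strip, since $\Theta'$ is bounded on $|\operatorname{Im}r|\le\frac12$.

Put $k=f_t/c_t-1$. On the imaginary axis $|k|\le2$ and $k\to0$. On the other edge, (5) gives
$$\int b(s+t)\,|k(\tfrac12+is)+1|^2ds=\int b(s)\,|f_t(\tfrac12+is)|^2ds\le1 .$$
For fixed small $x$, the inequality (A4) for $\log|k|$ shows $k(x-it)\to0$. The equality (A4) for $k$ then shows $\int\mu_x^+(s+t)k(\frac12+is)\,ds\to0$. Divide by $2x$ and let $x\to0$ using (A5). This yields $\int b(s)\,(\overline{c_t}f_t)(\frac12+is)\,ds\to1$. Expanding the square, we conclude that
$$\int b(s)\,\big\|\omega^{1/2}U_t\omega^{-1/2-is}-c_t(\tfrac12+is)\,\omega^{-is}U_t\big\|_\rho^2\,ds\to0.\tag{B8}$$

Let $\eta=\omega^{1/2}\tau\omega^{1/2}$ and $\gamma_s=\omega^{-is}\rho_t\omega^{is}$. By (5), stationarity of $\tau$, and (B8),
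$$\eta=\int b(s)\,\omega^{-is}\rho\,\omega^{is}ds,\qquad\Big\|\eta-\int b(s+t)\gamma_s\,ds\Big\|_1\to0.\tag{B9}$$

*Step 2: using near-optimality at time zero.* Put $N_s=\Lambda_0^{-is}V-V\omega^{-is}$. By (8), $\|N_s\|_\rho\to0$ in measure. Combining the two terms of (8), and using (5) and $b\le\pi/(2\sinh^2\pi s)$, we also get
$$\|\Lambda_0^{1/2}V-V\omega^{1/2}\|_\tau^2\le2\Sigma_M(0)\to0.\tag{B10}$$

Each $\Lambda_u^{is}$ commutes with the outcome projectors $|x\rangle\langle x|\otimes\mathbb 1$. So for any state $\sigma$ and unitary $W$,
$$\|p[\sigma]-p[W\sigma W^\dagger]\|_1\le2\|\Lambda_u^{-is}V-VW\|_\sigma.\tag{B11}$$
With the first formula in (B9), this gives $\|p[\eta]-p(0)\|_1\to0$.

The same formula and the identity $N_r\omega^{-is}=N_{r+s}-\Lambda_0^{-ir}N_s$ give $\|N_r\|_\eta\to0$ for each $r$. By the second formula in (B9), $\|N_r\|_{\gamma_s}\to0$ in measure in $(r,s)$. By (B11), so does $\|p[\gamma_{s+r}]-p[\gamma_s]\|_1$. Averaging over $r$ with weight $b(s+r+t)$ compares $p[\gamma_s]$ with $p[\eta]$, and hence
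$$\|p[\gamma_s]-p(0)\|_1\to0\quad\text{in measure}.\tag{B12}$$

*Step 3: comparing $p(t)$ with $p(0)$.* By (8) at time $t$ and (B11),
$$\Sigma_M(t)\ge\int\frac{\pi}{8\sinh^2\pi s}\,\big\|p(t)-p[\omega_t^{-is}\rho_t\omega_t^{is}]\big\|_1^2\,ds .$$
Since $|f_t(is)|\to1$, the trace distance between $\omega_t^{-is}\rho_t\omega_t^{is}$ and $\gamma_s$ vanishes. By (B12), the norm in the integrand differs from $\|p(t)-p(0)\|_1$ by a quantity vanishing in measure. The weight is not integrable at $s=0$, while $\Sigma_M(t)$ is bounded. Fatou's lemma therefore forces $\|p(t)-p(0)\|_1\to0$.

*Step 4: the lower bound.* By (9), $\Sigma_M(t)\ge D(b\|m)$, where
$$m(s)=b(s)\,\|\Lambda_t^{1/2}VU_t\omega^{-1/2-is}\|_\rho^2 .$$
By (5), replacing $\Lambda_t$ with $\Lambda_0$ changes $m$ by at most $\|p(t)-p(0)\|_1$ in $L^1$. By (5) and (B10), replacing $\Lambda_0^{1/2}V$ with $V\omega^{1/2}$ changes it by $o(1)$ in $L^1$. By (B8), the resulting density converges in $L^1$ to $b(\cdot+t)$. Lower semicontinuity of relative entropy and (A3) give $\liminf\Sigma_M(t)\ge\Theta(t)$. ∎

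**Proof 9 [of Proposition 3].** We use two standard consequences of the Lieb–Robinson bound [19], both uniform for bounded times. Local expectations converge to their infinite-volume values, which are continuous in time. Connected correlations that develop from a product state tend to zero with distance, uniformly in the volume.

Measure the same informationally complete POVM at every site, and enumerate the finite patterns of outcomes. Let $\hat F_j$ be the fraction of translates at which pattern $j$ occurs, set to zero if the pattern does not fit in the torus. Let $F_j(t)$ be its probability in infinite volume. By the two facts above, $\hat F_j$ has mean tending to $F_j(t)$ and variance tending to zero. So $\hat F\to F(t)$ in probability in the metric $\sum_j2^{-j}|\hat F_j-F_j|$, uniformly for bounded $t$.

The curve $t\mapsto F(t)$ is continuous. It is also injective, because $F(t)$ determines the infinite-volume state, and equality at two times would imply a return. Its restriction to any interval $[-A,A]$ therefore has a uniformly continuous inverse.

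Estimate the time by a point $u\in[-A,A]$ minimizing the distance from $\hat F$ to $F(u)$. This estimate converges to $t$ in probability, uniformly for $|t|\le A$. Letting $A$ grow sufficiently slowly with $n$ gives the required clock. ∎
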